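# SCALE BARELY MATTERS: FINDING THE OPTIMAL BASIS OF A COMPONENTWISE WELL-CONDITIONED LINEAR PROGRAM IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rescaling a linear program (LP) changes neither its optimal basis nor the relative sensitivity of its solution to relative errors in the data. Canonicalization makes a graph neural network respect this symmetry, but it does not bound the computation needed to reach the solution. We prove such a bound in terms of that invariant sensitivity. Consider an LP of size $N$ in nonnegative variables, with equality and inequality constraints, coefficients of any sign, and a nondegenerate optimal basis with nonzero equality multipliers. Suppose we are given a bound $\kappa$ on its componentwise condition number, and a bound $Z$ on $N$, $\kappa$ and the numerical range of its data and solution. Then a deterministic message-passing algorithm finds the optimal basis in $O(N\kappa^2\log^3 Z)$ real-number operations. Another $O(N\kappa\log(Z/\zeta))$ operations give every primal and dual variable to relative error $\zeta$. The scaling of the input enters only through $\log Z$. The main tool is a power smoothing of the Lagrangian, whose saddle point can be computed to high accuracy with no assumption on the conditioning of the matrix. For inequality-form LPs with bounded primal and dual feasible points, degenerate or not, it also gives approximate complementary slackness in every row and column. Our bounds concern total work, not network depth.

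## 1 INTRODUCTION

An LP can be written in many systems of units, and all of them describe the same problem. Anonymous (2027) showed that a standard graph neural network (GNN) cannot respect this symmetry without ignoring essential coefficients. They restored the symmetry by mapping each LP to a canonical representative, and proved that the resulting models remain universal. Their theorem gives no bound on the size of the network or the work it performs.

Classical solvers leave a similar gap. First-order methods run on the variable-constraint graph and have cheap iterations, but their convergence bounds use normwise quantities that change under rescaling. Interior-point methods can be made invariant to scaling, but their bounds are superlinear in the input size. Width-independent methods are fast and insensitive to scaling, but they are designed for nonnegative data and approximate objective values.

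There is a natural measure of difficulty that ignores units. Perturb every coefficient by a small percentage, and ask by what percentage each variable and slack of the optimal solution moves. The worst ratio is the *componentwise condition number*. This leads to the question: *If the solution of an LP is insensitive to relative errors in the data, can message passing find it in nearly linear time, in whatever units the LP is given?*

For LPs in nonnegative variables the answer is yes, up to logarithmic factors in the numerical range. Our contributions are as follows.

▷ Given a bound $\kappa$ on the componentwise condition number and a range bound $Z$, we find the optimal basis in $O(N\kappa^2\log^3Z)$ operations and then converge linearly to the solution (Theorem 4.3). A finite $\kappa$ requires nondegeneracy. If the nonzero coefficients have magnitudes in $[1/U,U]$, one may take $\log Z=O(\kappa\log(NU))$.

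▷ We smooth the Lagrangian by changing its exponents from $1$ to $1\pm\delta$. On a positive box, its saddle point can be computed to high relative accuracy in every coordinate, in $O(N/\delta^2)$ operations times a logarithm of the range and accuracy (Theorem 5.1).

▷ For any inequality-form LP whose coefficients and some primal and dual feasible points are bounded by $Z$, we compute an exactly optimal pair of an LP with nearby right-hand side and costs (Theorem 6.1). Nearness is measured in each row and column separately. For packing and covering LPs, each right-hand side and cost changes by a factor $1\pm\varepsilon$ (Corollary 6.2).

## 2 RELATED WORK

**Learning to optimize.** GNNs can approximate LP solution maps (Chen et al., 2023) and simulate interior-point methods (Qian et al., 2024). Li et al. (2024) give small networks that approximate packing and covering LPs. Anonymous (2027) adds rescaling equivariance. We bound the work needed to recover the optimal basis when coefficients have arbitrary signs.

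**Condition numbers and prescaling.** Componentwise error analysis goes back to Oettli & Prager (1964), Skeel (1979) and Rohn (1989), and its link with optimal scaling to Bauer (1963). Cheung & Cucker (2004) measure the normwise distance from an LP to a change of optimal basis. Hladík (2014) studies basis stability under interval data. Restarted primal-dual methods converge linearly at rates set by normwise constants (Applegate et al., 2023; Xiong, 2024). Bounds in terms of circuit imbalances (Dadush et al., 2020; Cole et al., 2023) carry polynomial factors in the dimension, as do solvers running in matrix multiplication time (Cohen et al., 2019; arXiv:2612.24403). Optimal diagonal preconditioning (Qu et al., 2022; Jambulapati et al., 2023) treats a given matrix, whereas the matrix that matters here is the unknown optimal basis. We know of no earlier algorithm that runs in nearly linear time on LPs with bounded componentwise condition number.

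**Width-independent solvers and best responses.** Luby & Nisan (1993), Young (2014) and Allen-Zhu & Orecchia (2019) approximate LPs with nonnegative data. From this line we borrow multiplicative steps, increase-only updates, and lazily refreshed row estimates. Power-type objectives appear in fair packing (Marašević et al., 2016). Our averaging step is a damped best response, analyzed through the duality gap as in Hofbauer & Sorin (2006) and in conditional gradient methods (Bach, 2015). What we add is the smoothing, and the observation that an increase-only phase restores the local condition under which averaging converges linearly.

**Stability and backward error.** Bilu & Linial (2012) asked whether instances that are stable under multiplicative perturbations are easy. Makarychev & Makarychev (2020) study algorithms that return the exact optimum of a nearby instance. Theorems 6.3 and 6.1 are results of these two kinds for LPs. Approximate complementary slackness is classical for assignment problems (Bertsekas, 1988). Dereziński et al. (2026) give condition-free rates for the normwise backward error of linear systems.

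## 3 PRELIMINARIES

We consider LPs $X=(A,b,c)$ of the form

$$\min_{x\ge0}\ c^\top x\quad\text{s.t.}\quad (Ax)_i\le b_i\ \ (i\notin E),\qquad (Ax)_i=b_i\ \ (i\in E), \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m,n\ge1$ and $E\subseteq[m]$. The LP is in *inequality form* if $E=\emptyset$. Its *size* is $N=m+n+\operatorname{nnz}(A)$. A vector $y$ is dual feasible if $y_i\ge0$ for $i\notin E$ and $c+A^\top y\ge0$. The duality gap is $c^\top x+b^\top y$.

Absolute values and inequalities are entrywise. We write

$$M=\begin{pmatrix}0&c^\top\\-b&A\end{pmatrix},\qquad g(x)=|A|x+|b|,\qquad f(y)=|A|^\top|y|+|c|.$$

The rows and columns of $M$ are indexed from $0$, and we set $x_0=y_0=1$. The *coefficients* of $X$ are the entries of $M$. An *$\varepsilon$-perturbation* of $X$ is an LP whose matrix satisfies $|\tilde M-M|\le\varepsilon|M|$. A *rescaling* maps $(A,b,c)$ to $(RAD,Rb,\alpha Dc)$, where $\alpha>0$ and $R,D$ are positive diagonal matrices.

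A *basis* is a pair $(I,J)$ with $E\subseteq I\subseteq[m]$ and $J\subseteq[n]$ such that $B=A_{IJ}$ is square and invertible. Bars denote complements. The basis determines

$$x_J=B^{-1}b_I,\quad y_I=-B^{-\top}c_J,\quad x_{\bar J}=0,\quad y_{\bar I}=0,\quad s=b-Ax,\quad r=c+A^\top y .$$

Its *basic values* are the entries of $x_J$, $y_I$, $s_{\bar I}$ and $r_{\bar J}$. The basis is *nondegenerate optimal* if all basic values are positive, except that $y_i$ need only be nonzero for $i\in E$. In that case $(x,y)$ is the unique optimal pair, denoted $(x^*,y^*)$.

Running times count real arithmetic operations, comparisons, exponentials and logarithms.

## 4 IS THERE A RESCALING-INVARIANT MEASURE OF DIFFICULTY?

**Definition 4.1.** *If $X$ has a nondegenerate optimal basis, its* componentwise condition number *is*

$$\kappa(X)=\lim_{\varepsilon\downarrow0}\ \sup_{\tilde X}\ \max_{\xi}\ \frac{|\tilde\xi-\xi|}{\varepsilon|\xi|}.$$

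*Here $\tilde X$ ranges over the $\varepsilon$-perturbations of $X$, $\xi$ ranges over the basic values, and $\tilde\xi$ is the corresponding value for $\tilde X$. Otherwise $\kappa(X)=\infty$.*

This number need not grow with the dimension. Suppose that, in some scaling, the absolute row and column sums of $A$ and $B^{-1}$ and the entries of $|b|$ and $|c|$ are at most $C$, and the basic values have magnitudes in $[1/C,C]$. Then Lemma A.1 gives $\kappa(X)\le4C^5$.

It is also at most twice the normwise condition number under the best prescaling. Let $\varrho(X)$ be the infimum of the spectral norms of changes to $M$ that make $B$ singular or a basic value zero. In the spirit of Cheung & Cucker (2004), put $\kappa_{\rm norm}(X)=\big\||M|\big\|_2/\varrho(X)$.

**Proposition 4.2.** *The number $\kappa(X)$ is invariant under rescalings and permutations. If it is finite, then $\kappa(X)\le2\kappa_{\rm norm}(X')$ for every rescaling $X'$ of $X$.*

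Our main theorem shows that this invariant controls the running time.

**Theorem 4.3.** *Let $X$ be an LP of the form (1). Suppose we are given $\kappa\ge\kappa(X)$ and $Z\ge\max\{100,N,\kappa\}$ such that the nonzero coefficients and the optimal basic values have magnitudes in $[1/Z,Z]$.*

(i) *A deterministic algorithm finds the optimal basis in $O(N\kappa^2\log^3Z)$ operations.*

(ii) *For $\zeta\in(0,1)$, another $O(N\kappa\log(Z/\zeta))$ operations give $x,y$ with $|x-x^*|\le\zeta x^*$ and $|y-y^*|\le\zeta|y^*|$.*

(iii) *If the nonzero coefficients have magnitudes in $[1/U,U]$, then $Z=(10NU)^{2\kappa}$ is always a valid choice. The basis is then found in $O(N\kappa^5\log^3(NU))$ operations.*

A small duality gap would not suffice for this. The LP $\min\{-\sum_jx_j: 0\le x\le\mathbf 1\}$ has $\kappa(X)=2$. Setting $x_1=0$ gives the wrong support and loses only a $1/n$ fraction of the objective. If $c_1$ is changed to $-1/U$, then $\kappa(X)$ is still $2$, and the loss falls to about $1/(nU)$. The algorithm must therefore settle every variable, however little it contributes to the objective. All proofs are in the appendices.

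## 5 POWER SMOOTHING: A SADDLE POINT THAT IS EASY TO FIND

The Lagrangian of (1) is $y^\top Mx$. We split $M$ into two nonnegative parts and bend each part slightly.

Let $P,Q\ge0$ be $(m+1)\times(n+1)$ matrices with $O(N)$ nonzero entries and total sum $S=\sum_{i,j}(P_{ij}+Q_{ij})$. Assume that $P_{i0},Q_{i0},P_{0j},Q_{0j}\ge\tau>0$ for all $i,j\ge1$. For $0<\delta\le1/10$ and $0<\ell\le1\le h$, define

$$\mathcal L(x,y)=\sum_{i=0}^m\sum_{j=0}^n\Big(P_{ij}\,x_j^{1+\delta}y_i^{1-\delta}-Q_{ij}\,x_j^{1-\delta}y_i^{1+\delta}\Big),\qquad x\in[\ell,h]^n,\ y\in[\ell,h]^m. \tag{2}$$

This function is strictly convex in $x$ and strictly concave in $y$, so it has a unique saddle point $(x^\circ,y^\circ)$. The curvature that each coefficient contributes is proportional to its own term, so the strength of the regularization adapts to the unknown scale of the solution.

**Best responses.** Define the row and column aggregates

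$$p_i(x)=\sum_jP_{ij}x_j^{1+\delta},\quad q_i(x)=\sum_jQ_{ij}x_j^{1-\delta},\quad u_j(y)=\sum_iQ_{ij}y_i^{1+\delta},\quad v_j(y)=\sum_iP_{ij}y_i^{1-\delta}.$$

With $\phi_{u,v}(t)=vt^{1+\delta}-ut^{1-\delta}$, we have

$$\mathcal L(x,y)=\sum_{j=0}^n\phi_{u_j(y),v_j(y)}(x_j)=-\sum_{i=0}^m\phi_{p_i(x),q_i(x)}(y_i). \tag{3}$$

The minimizer of $\phi_{u,v}$ on $[\ell,h]$ is

$$\beta(u,v)=\operatorname{clip}_{[\ell,h]}\left[\Big(\frac{(1-\delta)u}{(1+\delta)v}\Big)^{1/(2\delta)}\right].$$

The best responses are therefore $\mathsf Y_i(x)=\beta(p_i(x),q_i(x))$ and $\mathsf X_j(y)=\beta(u_j(y),v_j(y))$.

**The algorithm.** Moving $x$ a short way toward $\mathsf X(\mathsf Y(x))$ makes linear progress, provided no coordinate of the target is much larger than the same coordinate of $x$. When this fails, we raise the lagging coordinates. That may cause others to lag, and the cascade can be long. However, each variable is raised only a small number of times in the whole run.

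To *refresh* row $i$ means to record $\bar p_i=p_i(x)$, $\bar q_i=q_i(x)$ and $\bar y_i=\beta(\bar p_i,\bar q_i)$.

> **Algorithm 1.** Set $\theta=\delta^2/400$ and $x=\mathbf 1$. Repeat the following $T$ times, then return $(x,\mathsf Y(x))$.
>
> 1. Refresh every row.
> 2. *Catch up.* While $W=\{j:\mathsf X_j(\bar y)>2x_j\}$ is nonempty, multiply $x_j$ by $e^\theta$ for all $j\in W$, and then refresh each row with $p_i(x)>e^\theta\bar p_i$ or $q_i(x)>e^\theta\bar q_i$.
> 3. *Average.* Replace $x$ by $(1-\theta)x+\theta\,\mathsf X(\mathsf Y(x))$.

Let $d(x,x')=\max_j|\ln(x_j/x'_j)|$.

**Theorem 5.1.** *In the setting above, let $\zeta\in(0,1)$, $\Lambda=\ln\frac{Sh}{\tau\ell\delta\zeta}$ and $T=\lceil6\Lambda/\theta\rceil$. Algorithm 1 returns $(x,y)$ with $d(x,x^\circ)\le\zeta$ and $d(y,y^\circ)\le\zeta$, using $O(N\Lambda/\delta^2)$ operations.*

## 6 FROM THE SADDLE POINT TO THE OPTIMAL BASIS

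Let $X$ be in inequality form. Fix $\varepsilon\in(0,1]$ and $Z\ge\max\{100,N,1/\varepsilon\}$, and assume that every coefficient has magnitude at most $Z$. Set

$$\tau=Z^{-5},\qquad \ell=Z^{-17},\qquad h=Z^{13},\qquad \delta=\frac{\varepsilon}{300\ln Z}. \tag{4}$$

Start with the positive and negative parts of $M$ as $P$ and $Q$. For all $i,j\ge1$, add $\tau$ to $P_{i0}$ and $Q_{0j}$, and add $2\tau$ to $Q_{i0}$ and $P_{0j}$. Then $P-Q$ is the matrix of the LP $(A,b+\tau\mathbf 1,c+\tau\mathbf 1)$.

The procedure $\mathrm{Solve}(X,\varepsilon,Z)$ runs Algorithm 1 with $\zeta=\varepsilon/20$ and replaces every coordinate that is at most $2\ell$ by zero. By Theorem 5.1, it uses $O(N\varepsilon^{-2}\log^3Z)$ operations. Its first guarantee allows degeneracy and needs no condition number.

**Theorem 6.1.** *In this setting, suppose $X$ and its dual have feasible points with entries at most $Z$. Then the output $(x,y)$ of $\mathrm{Solve}(X,\varepsilon,Z)$ is an exactly optimal primal-dual pair of an LP $(A,\tilde b,\tilde c)$ with*

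$$|\tilde b-b|\le\varepsilon\big(|A|x+|b|\big)+Z^{-1}\mathbf 1,\qquad|\tilde c-c|\le\varepsilon\big(|A|^\top y+|c|\big)+Z^{-1}\mathbf 1.$$

*Moreover, $c^\top x+b^\top y\le\varepsilon(|c|^\top x+|b|^\top y)+Z^{-1}$.*

Every solvable LP in inequality form meets the hypothesis for some $Z$, although $\log Z$ can be large. If an equality or a free variable has been split in two, both copies count in the tolerances. For nonnegative data, the tolerances depend on the data alone.

**Corollary 6.2.** *Let $X$ be a packing LP: $E=\emptyset$, $A\ge0$ has no zero column, $b>0$ and $c<0$. Let its nonzero coefficients have magnitudes in $[1/U,U]$. For $\varepsilon\in(0,1]$, in $O(N\varepsilon^{-2}\log^3(NU/\varepsilon))$ operations one can compute exactly optimal solutions of an $\varepsilon$-perturbation $(A,\tilde b,\tilde c)$ and of its covering dual.*

When the optimal basis survives all small perturbations, the smoothing does not disturb it.

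**Theorem 6.3.** *In the setting of this section, suppose the nonzero coefficients have magnitudes in $[1/Z,Z]$. Suppose also that, for every $\varepsilon$-perturbation of $X$, the same pair $(I,J)$ is a basis whose basic values lie in $[1/Z,Z]$. Then the output of $\mathrm{Solve}(X,\varepsilon,Z)$ satisfies*

$$\operatorname{supp}x=J,\qquad\operatorname{supp}y=I.$$

*Moreover, $x_J$ is within a factor $e^{\varepsilon/20}$ of the primal basic solution of some $\varepsilon$-perturbation. The same holds for $y_I$ and the dual basic solution of some $\varepsilon$-perturbation.*

The proof uses Brouwer's theorem to construct a saddle point on the correct basis. Since the saddle point is unique, it is the one that Algorithm 1 approximates. Theorem 4.3 then follows by thickening each equality into a thin band. The output also supplies a diagonal scaling in which the basis matrix has spectral condition number $O(\kappa)$, which gives the final linear convergence.

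## 7 THE SOLVER IS COMPATIBLE WITH BOTH SYMMETRIES

Algorithm 1 is a recurrent message-passing procedure on the variable-constraint graph. Each node stores a constant number of reals. Each message is a node value multiplied by the positive or negative part of an edge coefficient. Beyond the fixed parameters, the only global information is whether $W$ is empty. We charge for a message when it is resent, and the number of rounds may grow with $n$.

Anonymous (2027) constructs a rescaling-invariant, permutation-equivariant representative $\mathcal C(X)$ in the rescaling orbit of $X$. Their pipeline applies a backbone to $\mathcal C(X)$, multiplies by a diagonal $0/1$ mask, and restores the original units. It is equivariant under rescalings and permutations for every permutation-equivariant backbone (their Theorem E.10). The mask sends optimal solutions to optimal solutions (their Lemma F.1).

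**Corollary 7.1.** *Fix $\kappa\ge1$ and $\zeta\in(0,1)$, and use the solver of Theorem 4.3 as the backbone. On LPs of the form (1), the resulting predictor is exactly equivariant under rescalings and permutations. Whenever $\kappa(X)\le\kappa$, its output satisfies $|x-x^*|\le\zeta x^*$. Excluding canonicalization, it uses $O(N\kappa^5\log^3(NU)+N\kappa\log(1/\zeta))$ operations, where $U$ is the coefficient range of $\mathcal C(X)$.*

## 8 CONCLUSION

For nondegenerate LPs in nonnegative variables, the optimal basis can be found with work that is linear in the input size, polynomial in a rescaling-invariant condition number, and polylogarithmic in the size and numerical range. The same algorithm gives row-by-row complementary slackness for degenerate LPs in inequality form with bounded feasible points.

The results are theoretical, and we have not tested the algorithm or analyzed its rounding errors. Theorem 4.3 needs a bound on $\kappa(X)$ as input. It does not cover free variables, since splitting them creates degeneracy. Open questions include removing that restriction, reducing $\kappa^2$ to $\kappa$, and replacing the nearby LP in Theorem 6.1 by an $\varepsilon$-perturbation for coefficients of arbitrary sign.

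## A THE COMPONENTWISE CONDITION NUMBER

In this appendix $(I,J)$ is a nondegenerate optimal basis, $g=g(x^*)$ and $f=f(y^*)$. Where only the primal half of a statement is proved, the dual half follows by transposing $M$.

**Lemma A.1.** *The number $\kappa(X)$ is the least $\kappa$ such that*

$$\begin{aligned}|B^{-1}|g_I&\le\kappa x^*_J,& g_{\bar I}+|A_{\bar IJ}B^{-1}|g_I&\le\kappa s^*_{\bar I},\\ |B^{-\top}|f_J&\le\kappa|y^*_I|,& f_{\bar J}+|B^{-1}A_{I\bar J}|^\top f_J&\le\kappa r^*_{\bar J}.\end{aligned} \tag{5}$$

*In particular, $\kappa(X)\ge1$. If $\kappa\ge\kappa(X)$, then $(I,J)$ is a basis of every $1/(4\kappa)$-perturbation, and each basic value changes by at most one third of its magnitude.*

*Proof.* Take an $\varepsilon$-perturbation for which $(I,J)$ is a basis, with basic solution $\tilde x$. Put $w=(\tilde b-b)-(\tilde A-A)\tilde x$. Then $|w|\le\varepsilon(|A||\tilde x|+|b|)$ and

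$$\tilde x_J-x_J^*=B^{-1}w_I,\qquad\tilde s_{\bar I}-s^*_{\bar I}=w_{\bar I}-A_{\bar IJ}B^{-1}w_I. \tag{6}$$

Rows are perturbed independently, so to first order $w$ ranges over the whole box $|w|\le\varepsilon g$. This gives (5). The bound $\kappa(X)\ge1$ follows from $|B^{-1}|g_I\ge x_J^*$ and $g\ge s^*$.

Now let $\varepsilon=1/(4\kappa)$. We have $|B^{-1}(\tilde B-B)|x_J^*\le x_J^*/4$, so $B^{-1}(\tilde B-B)$ has spectral radius at most $1/4$ and $\tilde B$ is invertible. Let $t=\max_{j\in J}|\tilde x_j/x_j^*-1|$. Then $|w|\le\varepsilon(1+t)g$, and (5) and (6) give $t\le(1+t)/4$. Hence $t\le1/3$ and $|w|\le g/(3\kappa)$. The bound on the slacks follows from (5) and (6). □

**Lemma A.2.** *If $\kappa\ge\kappa(X)$ and the nonzero coefficients have magnitudes in $[1/U,U]$, then all basic values have magnitudes in $[1/Z,Z]$ for $Z=(10NU)^{2\kappa}$.*

*Proof.* Put $w_j=x_j^*\ln x_j^*$ for $j\in J$, and fix $i\in I$. The sums below run over $j\in J\cup\{0\}$ with $M_{ij}\ne0$. The numbers $\pi_j=|M_{ij}|x_j^*/g_i$ form a probability vector. Since $\sum_jM_{ij}x_j^*=0$ and $\ln x_0^*=0$,

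$$(Bw)_i=\sum_jM_{ij}x_j^*\ln\frac{x_j^*}{g_i}=\sum_jM_{ij}x_j^*\big(\ln\pi_j-\ln|M_{ij}|\big).$$

The entropy of $\pi$ is at most $\ln N$, so $|Bw|\le g_I\ln(NU)$. By (5), $|w|\le\kappa\ln(NU)\,x_J^*$. Thus $|\ln x_j^*|\le\kappa\ln(NU)$.

For $i\notin I$, we have $g_i/\kappa\le s_i^*\le g_i$. Here $g_i$ is a nonempty sum of at most $N$ positive terms, each within a factor $U(NU)^\kappa$ of $1$. Finally, $\kappa(NU)^{\kappa+1}\le Z$. □

**Lemma A.3.** *Let $\kappa\ge\kappa(X)$, $D_1=\operatorname{diag}\big(\sqrt{|y_i^*|/g_i}\big)_{i\in I}$ and $D_2=\operatorname{diag}\big(\sqrt{x_j^*/f_j}\big)_{j\in J}$. Then $\hat B=D_1BD_2$ satisfies $\|\hat B\|_2\le1$ and $\|\hat B^{-1}\|_2\le\kappa$.*

*Proof.* The Schur test states that $\|H\|_2\le C$ if $|H|a\le Ca'$ and $|H|^\top a'\le Ca$ for some positive vectors $a,a'$. Take $a_j=\sqrt{x_j^*f_j}$ and $a'_i=\sqrt{|y_i^*|g_i}$. The inequalities $|B|x_J^*\le g_I$ and $|B|^\top|y_I^*|\le f_J$ give $|\hat B|a\le a'$ and $|\hat B|^\top a'\le a$. The left column of (5) gives $|\hat B^{-1}|a'\le\kappa a$ and $|\hat B^{-1}|^\top a\le\kappa a'$. □

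*Proof of Proposition 4.2.* A rescaling maps $\varepsilon$-perturbations to $\varepsilon$-perturbations and multiplies each basic value by a fixed positive number. A permutation relabels them. This proves invariance, so it suffices to prove the inequality for $X'=X$.

Suppose $\kappa=\kappa(X)>2\kappa_{\rm norm}(X)$. By symmetry, assume that a primal inequality in (5) is tight in some coordinate. Then there is $w$ with $|w|\le g/\kappa$ such that a primal basic value vanishes for the right-hand side $b+w$. Let $\tilde x$ be the resulting basic solution. We include the coordinate $x_0=1$ in Euclidean norms.

We have $\|w\|\le\big\||M|\big\|_2\|x^*\|/\kappa<\varrho\|x^*\|/2$. Also $\|B^{-1}\|_2\le1/\varrho$, so $\|\tilde x\|>\|x^*\|/2$. Subtract $w\tilde x^\top/\|\tilde x\|^2$ from rows $1,\dots,m$ of $M$. This change has norm less than $\varrho$, so $(I,J)$ remains a basis. Its basic solution is $\tilde x$, with slacks $b+w-A\tilde x$. A basic value is therefore zero, contradicting the definition of $\varrho$. □

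## B THE CONVERGENCE AND COST OF ALGORITHM 1

Let $F(x)=\max_y\mathcal L(x,y)=\mathcal L(x,\mathsf Y(x))$, and let $F^\circ=F(x^\circ)$ be its minimum.

**Lemma B.1.** *For positive $u,v,u',v'$,*

$$\Big|\ln\frac{\beta(u,v)}{\beta(u',v')}\Big|\le\frac{|\ln(u/u')|+|\ln(v/v')|}{2\delta},$$

*and the same bound holds without clipping. The maps $\mathsf X$ and $\mathsf Y$ are $(1/\delta)$-Lipschitz in the metric $d$.*

*Proof.* The first claim follows from the formula for $\beta$, because clipping does not increase logarithmic distances. A move of distance $t$ changes the logarithms of the two aggregates by at most $(1+\delta)t$ and $(1-\delta)t$. These sum to $2t$. □

**Lemma B.2.** *Let $u,v\ge\tau$, $t\in[\ell,h]$ and $\hat t=\beta(u,v)$. Then*

$$\phi_{u,v}(t)-\phi_{u,v}(\hat t)\ge\frac{\delta\tau}{2h}(t-\hat t)^2.$$

*If $\hat t\le3t$, then also*

$$\phi_{u,v}(t)-\phi_{u,v}(\hat t)\ge\frac\delta8\big(vt^{1+\delta}+ut^{1-\delta}\big)\Big(\frac{\hat t}t-1\Big)^2 .$$

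*Proof.* The second derivative $\phi''(a)=\delta(1+\delta)va^{\delta-1}+\delta(1-\delta)ua^{-\delta-1}$ is decreasing in $a$. It is at least $\delta\tau/h$ for $a\le h$. For $a\le3t$ it is at least $\delta(vt^{1+\delta}+ut^{1-\delta})/(4t^2)$, because $0.9\cdot3^{-1.1}>1/4$. Expand $\phi$ about $\hat t$ and use the optimality condition $\phi'(\hat t)(t-\hat t)\ge0$. □

**Lemma B.3.** *Step 2 keeps $x$ in the box and does not increase $F$. When it ends, $\mathsf X(\mathsf Y(x))\le3x$.*

*Proof.* Whenever $W$ is formed, $p_i/\bar p_i$ and $q_i/\bar q_i$ lie in $[1,e^\theta]$. Lemma B.1 gives $d(\bar y,\mathsf Y(x))\le\theta/\delta$. If $W$ is empty, it follows that $\mathsf X(\mathsf Y(x))\le2e^{1/400}x\le3x$.

Otherwise, let $x'$ be the raised vector and $y'=\mathsf Y(x')$. Then $d(\bar y,y')\le2\theta/\delta$. For $j\in W$ we obtain

$$x_j<x'_j<2e^{-1/200}x_j<\mathsf X_j(y')\le h.$$

Thus each raised coordinate moves toward the minimizer of its convex term in $\mathcal L(\cdot,y')$ without passing it. By (3), $F(x')=\mathcal L(x',y')\le\mathcal L(x,y')\le F(x)$. □

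**Lemma B.4.** *Let $y=\mathsf Y(x)$ and $\hat x=\mathsf X(y)$, and suppose $\hat x\le3x$. Then $x'=(1-\theta)x+\theta\hat x$ satisfies*

$$F(x')-F^\circ\le(1-\theta/2)\big(F(x)-F^\circ\big).$$

*Proof.* Put $\xi_j=\hat x_j/x_j-1\in[-1,2]$, with $\xi_0=0$, and define

$$\Gamma=\mathcal L(x,y)-\mathcal L(\hat x,y),\qquad V=\sum_{i,j}\big(P_{ij}x_j^{1+\delta}y_i^{1-\delta}+Q_{ij}x_j^{1-\delta}y_i^{1+\delta}\big)\xi_j^2.$$

Since $\mathcal L(\hat x,y)\le\mathcal L(x^\circ,y)\le F^\circ$, we have $\Gamma\ge F(x)-F^\circ$. Lemma B.2 gives $\Gamma\ge\delta V/8$. By convexity,

$$\mathcal L(x',y)\le F(x)-\theta\Gamma. \tag{7}$$

It remains to bound what the dual player gains by responding to $x'$. Use primes for quantities at $x'$. By (3),

$$F(x')-\mathcal L(x',y)=\sum_{i=1}^mR_i,\qquad R_i=\phi_{p_i',q_i'}(y_i)-\phi_{p_i',q_i'}(y_i').$$

Set $\alpha_i=|p_i'/p_i-1|$, $\gamma_i=|q_i'/q_i-1|$, $G_i=p_iy_i^{1-\delta}$ and $H_i=q_iy_i^{1+\delta}$. We have $|(1+\theta\xi_j)^{1\pm\delta}-1|\le2\theta|\xi_j|$. Hence $\alpha_i,\gamma_i\le4\theta$, and Jensen's inequality in each row gives

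$$\sum_{i=1}^m\big(G_i\alpha_i^2+H_i\gamma_i^2\big)\le4\theta^2V. \tag{8}$$

If $y_i'=y_i$, then $R_i=0$. Otherwise, let $t_i$ and $t_i'$ be the unclipped responses at $x$ and $x'$. Their clipped values differ, so $y_i$ lies between them. By Lemma B.1, both $|\ln(y_i'/y_i)|$ and $|\ln(t_i/y_i)|$ are at most

$$\omega_i:=(\alpha_i+\gamma_i)/\delta\le\delta/50.$$

In particular, $G_i/H_i=\frac{1+\delta}{1-\delta}(t_i/y_i)^{2\delta}\in[1/2,2]$. Add the nonnegative quantity $\phi_{p_i,q_i}(y_i')-\phi_{p_i,q_i}(y_i)$ to $R_i$. This gives

$$\begin{aligned}R_i&\le|p_i'-p_i|\,\big|(y_i')^{1-\delta}-y_i^{1-\delta}\big|+|q_i'-q_i|\,\big|(y_i')^{1+\delta}-y_i^{1+\delta}\big|\\&\le2\omega_i(G_i\alpha_i+H_i\gamma_i)\le\frac6\delta\big(G_i\alpha_i^2+H_i\gamma_i^2\big),\end{aligned}$$

where the last step uses $G_i/H_i\in[1/2,2]$. By (8),

$$\sum_iR_i\le\frac{24\theta^2V}\delta\le\frac{192\theta^2\Gamma}{\delta^2}\le\frac{\theta\Gamma}2.$$

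Together with (7), this yields $F(x')\le F(x)-\theta\Gamma/2$, and the lemma follows. □

*Proof of Theorem 5.1.* **Cost.** Each $\ln x_j$ stays in an interval of length $\ln(h/\ell)\le\Lambda$. It rises by $\theta$ whenever $j$ is raised, and falls by at most $2\theta$ in each averaging step. So $j$ is raised at most $\Lambda/\theta+2T=O(T)$ times in the whole run. In particular, step 2 always ends.

Similarly, each of $\ln p_i$ and $\ln q_i$ stays in an interval of length at most $2\Lambda$. It never falls during step 2, and it falls by at most $4\theta$ in each averaging step. Its total growth over all executions of step 2 is therefore at most $2\Lambda+4\theta T$. Each refresh in step 2 follows a growth of more than $\theta$ in one of these two quantities. So each row is refreshed $O(T)$ times.

Maintain $p(x)$, $q(x)$, $u(\bar y)$, $v(\bar y)$ and $W$ incrementally. Raising a variable costs the size of its column. Refreshing a row, and retesting the variables in it, costs the size of that row. Steps 1 and 3 cost $O(N)$ each. The total is $O(NT)=O(N\Lambda/\delta^2)$.

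**Accuracy.** On the box, $|\mathcal L|\le Sh^2$. By Lemmas B.3 and B.4, the final iterate satisfies

$$F(x)-F^\circ\le2Sh^2e^{-\theta T/2}\le2Sh^2e^{-3\Lambda}.$$

Since $x^\circ=\mathsf X(y^\circ)$, Lemma B.2 gives

$$F(x)-F^\circ\ge\mathcal L(x,y^\circ)-\mathcal L(x^\circ,y^\circ)\ge\frac{\delta\tau\ell^2}{2h}\,d(x,x^\circ)^2.$$

As $S\ge4\tau$, these bounds imply $d(x,x^\circ)\le\delta\zeta$. Lemma B.1 then gives $d(\mathsf Y(x),y^\circ)\le\zeta$. □

## C THE SADDLE POINT OF A LINEAR PROGRAM

We use the parameters (4). The entries of $|M|$ sum to at most $Z^2$, so $S\le2Z^2$. Also $\delta\ge Z^{-3}$ and $3\ell Z^2\le\tau$.

Call a pair $(x,y)\ge0$ a *rounding* of a point $(x',y')$ in the box if

$$|x-x'|\le\tfrac\varepsilon8x+3\ell\mathbf 1,\qquad|y-y'|\le\tfrac\varepsilon8y+3\ell\mathbf 1 .$$

By Theorem 5.1, the output of Solve is a rounding of $(x^\circ,y^\circ)$. Wherever the output is positive, the corresponding coordinate of the saddle point exceeds $\ell$.

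**Lemma C.1.** *If $(x,y)$ is a rounding of $(x',y')$, then*

$$\begin{aligned}|\nabla_y\mathcal L(x',y')-(Ax-b)|&\le\tfrac\varepsilon2g(x)+4\tau\mathbf 1,\\|\nabla_x\mathcal L(x',y')-(c+A^\top y)|&\le\tfrac\varepsilon2f(y)+4\tau\mathbf 1 .\end{aligned}$$

*Proof.* At any point of the box,

$$\begin{aligned}\partial_{y_i}\mathcal L&=\sum_j\Big[(1-\delta)(x_j/y_i)^\delta P_{ij}-(1+\delta)(y_i/x_j)^\delta Q_{ij}\Big]x_j,\\ \partial_{x_j}\mathcal L&=\sum_i\Big[(1+\delta)(x_j/y_i)^\delta P_{ij}-(1-\delta)(y_i/x_j)^\delta Q_{ij}\Big]y_i.\end{aligned} \tag{9}$$

Since $h/\ell=Z^{30}$, each factor multiplying $P_{ij}$ or $Q_{ij}$ inside the brackets has logarithm at most $31\delta\ln Z$ in magnitude. It therefore lies in $[1-\varepsilon/8,1+\varepsilon/8]$. Accounting for the added multiples of $\tau$, we get

$$|\nabla_y\mathcal L(x',y')-(Ax'-b)|\le\tfrac\varepsilon8g(x')+2\tau\mathbf 1.$$

Both $|Ax-Ax'|$ and $|g(x)-g(x')|$ are at most $\frac\varepsilon8g(x)+\tau\mathbf 1$. This proves the first bound. The second is symmetric. □

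**Lemma C.2.** *Under the hypothesis of Theorem 6.1, every coordinate of $(x^\circ,y^\circ)$ is less than $h$.*

*Proof.* Add $\ell$ to every entry of the given feasible points, and call the results $\check x$ and $\check y$, with $\check x_0=\check y_0=1$. Their entries lie in $[\ell,R]$ for $R=2Z$. Since $\ell Z^2\le\tau$, feasibility gives $(P\check x)_i\le(Q\check x)_i$ and $(Q^\top\check y)_j\le(P^\top\check y)_j$ for $i,j\ge1$. Hence, with $u_j=u_j(\check y)$ and $v_j=v_j(\check y)$,

$$u_j\le R^\delta(Q^\top\check y)_j\le R^\delta(P^\top\check y)_j\le R^{2\delta}v_j .$$

For $j\ge1$ it follows that $\phi_{u_j,v_j}(t)\ge v_jt^{1-\delta}(t^{2\delta}-R^{2\delta})$. This lower bound is negative only for $t<R$, so it is always at least $-v_jR^{1+\delta}\ge-R^2\sum_iP_{ij}$. At $t=h\ge eR$, it is at least $\tau h(1-e^{-2\delta})\ge\delta\tau h$. The term $j=0$ in (3) is at least $-R^2\sum_iQ_{i0}$.

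Summing, $\mathcal L(x^\circ,\check y)\ge-SR^2$, and the bound improves by $\delta\tau h$ if some $x_j^\circ=h$. In the same way, $-\mathcal L(\check x,y^\circ)\ge-SR^2$, with the same improvement if some $y_i^\circ=h$.

The saddle property gives $\mathcal L(x^\circ,\check y)\le\mathcal L(\check x,y^\circ)$. A coordinate equal to $h$ would thus force $Z^5\le\delta\tau h\le2SR^2\le16Z^4$, which is false. □

*Proof of Theorem 6.1.* Evaluate all gradients at $(x^\circ,y^\circ)$. By Lemma C.2, $\nabla_x\mathcal L\ge0$ and $\nabla_y\mathcal L\le0$, with equality in each coordinate that exceeds $\ell$. Define

$$\tilde b=Ax-\nabla_y\mathcal L,\qquad\tilde c=\nabla_x\mathcal L-A^\top y.$$

Then $(x,y)$ is primal and dual feasible for $(A,\tilde b,\tilde c)$ and satisfies complementary slackness, so it is optimal. Lemma C.1 gives the stated bounds on $\tilde b$ and $\tilde c$.

For the gap, consider $\Delta=(x^\circ)^\top\nabla_x\mathcal L-(y^\circ)^\top\nabla_y\mathcal L$. Only coordinates equal to $\ell$ contribute, so (9) gives $\Delta\le4Sh\ell\le8Z^{-2}$.

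Now expand $\Delta$ entry by entry using (9). An entry with $i,j\ge1$ contributes $2\delta$ times the sum of the magnitudes of its two terms in (2), which is nonnegative. Row $0$ contributes at least $c^\top x^\circ-\frac\varepsilon8|c|^\top x^\circ$. Column $0$ contributes at least $b^\top y^\circ-\frac\varepsilon8|b|^\top y^\circ$. Therefore

$$c^\top x^\circ+b^\top y^\circ\le\tfrac\varepsilon8\big(|c|^\top x^\circ+|b|^\top y^\circ\big)+8Z^{-2}.$$

Finally, $|c|^\top|x-x^\circ|+|b|^\top|y-y^\circ|\le\frac\varepsilon8(|c|^\top x+|b|^\top y)+\tau$. Substituting this gives the stated bound on the gap. □

*Proof of Corollary 6.2.* The points $x=0$ and $y=U^2\mathbf 1$ are feasible. Apply Theorem 6.1 with accuracy $\varepsilon/5$ and $Z=\max\{100,N,5U^2/\varepsilon\}$. Since $|A|x=Ax\le\tilde b$, we get $|\tilde b-b|\le\frac\varepsilon5(\tilde b+2b)$, and hence $|\tilde b-b|\le\varepsilon b$.

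If $x_j>0$, then $(A^\top y)_j=-\tilde c_j$, and the same calculation gives $|\tilde c_j-c_j|\le\varepsilon|c_j|$. If $x_j=0$ and $(A^\top y)_j<|c_j|$, this bound follows directly from the theorem. In the remaining case, replace $\tilde c_j$ by $c_j$, which preserves optimality. □

*Proof of Theorem 6.3.* Let $\mathcal D$ be the set of pairs $(x,y)$ with $x_J,y_I$ in $[1/Z,Z]$ and $x_{\bar J}=0$, $y_{\bar I}=0$. It is compact and convex. For $(x,y)\in\mathcal D$, let $(x',y')$ be obtained by replacing the zeros by $\ell$. Then $(x,y)$ is a rounding of $(x',y')$.

Each row $i\ge1$ of $M$ has a nonzero entry in the columns $J\cup\{0\}$, since otherwise $B$ would be singular or a basic slack would vanish. Hence $g_i(x)\ge Z^{-2}$, and likewise $f_j(y)\ge Z^{-2}$. Since $4\tau\le\frac\varepsilon2Z^{-2}$, Lemma C.1 shows that the numbers

$$\lambda_i=\frac{\partial_{y_i}\mathcal L(x',y')-(Ax-b)_i}{g_i(x)},\qquad\mu_j=\frac{\partial_{x_j}\mathcal L(x',y')-(c+A^\top y)_j}{f_j(y)}$$

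lie in $[-\varepsilon,\varepsilon]$. They are continuous on $\mathcal D$. With $\lambda_0=\mu_0=0$, define two $\varepsilon$-perturbations of $X$ by

$$M^\lambda_{ij}=M_{ij}+\lambda_i|M_{ij}|,\qquad M^\mu_{ij}=M_{ij}+\mu_j|M_{ij}| .$$

For $i,j\ge1$, they satisfy

$$(M^\lambda x)_i=\partial_{y_i}\mathcal L(x',y'),\qquad\big((M^\mu)^\top y\big)_j=\partial_{x_j}\mathcal L(x',y'). \tag{10}$$

Map $(x,y)$ to the pair formed by the primal basic solution of $M^\lambda$ and the dual basic solution of $M^\mu$. By hypothesis, this is a continuous map from $\mathcal D$ to itself. By Brouwer's theorem, it has a fixed point.

At the fixed point, (10) shows that $\partial_{y_i}\mathcal L(x',y')$ is zero for $i\in I$ and negative for $i\notin I$, where $y'_i=\ell$. Similarly, $\partial_{x_j}\mathcal L(x',y')$ is zero for $j\in J$ and positive for $j\notin J$, where $x'_j=\ell$. These are the optimality conditions for a saddle point on the box. By uniqueness, $(x',y')=(x^\circ,y^\circ)$.

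Thus the saddle point is at least $1/Z$ on the basis and equals $\ell$ off it. Algorithm 1 computes each coordinate within a factor $e^{\varepsilon/20}$. The threshold $2\ell$ therefore removes exactly the coordinates off the basis, and both claims follow. □

## D THE PROOF OF THE MAIN THEOREM

*Proof of Theorem 4.3.* **Part (i).** Put $\sigma=1/(8\kappa)$ and $\varepsilon=\sigma/4$. Form an inequality-form LP $X^+$ by replacing each equality row $M_i$ with the two rows

$$M_i-\sigma|M_i|,\qquad-M_i-\sigma|M_i|.$$

Call the copy whose sign agrees with $y_i^*$ *active*. Let $I^+$ consist of $I\setminus E$ and the active copies. We show that $X^+$ and $(I^+,J)$ satisfy the hypothesis of Theorem 6.3, with $Z^4$ in place of $Z$. The requirements on the size, on $1/\varepsilon$ and on the coefficients are immediate.

Take any $\varepsilon$-perturbation of $X^+$. The entries of the two copies of row $i\in E$ become $\pm M_{ij}-t^\pm_{ij}|M_{ij}|$, with $t^\pm_{ij}\in[\sigma/2,3\sigma/2]$. Discard the inactive copies, and multiply each active copy by the sign of $y_i^*$. The result is a $1/(4\kappa)$-perturbation of $X$. By Lemma A.1, $(I^+,J)$ is a basis of the perturbed $X^+$. All its basic values, other than the slacks of the inactive copies, lie between $2/3$ and $4/3$ times the magnitudes of the corresponding values of $X$.

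Let $\tilde x$ be its primal basic solution. The active copy of row $i$ is tight. Adding the two copies shows that the inactive one has slack

$$\sum_j(t^+_{ij}+t^-_{ij})|M_{ij}|\tilde x_j\in\big[\sigma g_i(\tilde x),\,3\sigma g_i(\tilde x)\big].$$

Since $\frac23Z^{-2}\le g_i(\tilde x)\le\frac43Z^3$, this slack lies in $[Z^{-4},Z^4]$.

So Theorem 6.3 applies. In $O(N\kappa^2\log^3Z)$ operations, $\mathrm{Solve}(X^+,\varepsilon,Z^4)$ reveals $(I^+,J)$, and hence $(I,J)$. It also returns estimates of $x_J^*$ and $|y_I^*|$ that are correct within a factor $\frac32e^{\varepsilon/20}\le2$.

**Part (ii).** Form the diagonal matrices of Lemma A.3 from these estimates. Each diagonal entry is correct within a factor $2$. The resulting matrix $\hat B=D_1BD_2$ therefore has singular values in $[1/(4\kappa),4]$.

For a positive definite system with spectrum in a known interval $[a,a']$, $k$ steps of Chebyshev iteration from zero give relative Euclidean error at most $2\exp(-2k\sqrt{a/a'})$ (Saad, 2003, Chapter 12). Apply this to the normal equations of

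$$\hat B\,(D_2^{-1}x_J^*)=D_1b_I,\qquad\hat B^\top(D_1^{-1}y_I^*)=-D_2c_J .$$

The entries of both unknown vectors have magnitudes in $[Z^{-2}/2,2Z^2]$. A relative Euclidean error of $\zeta Z^{-5}$ thus gives relative error at most $\zeta$ in every entry. This takes $O(\kappa\log(Z/\zeta))$ steps, each of cost $O(N)$. The coordinates off the basis are set to zero.

**Part (iii).** This is Lemma A.2, together with $(10NU)^{2\kappa}\ge\max\{100,N,\kappa\}$. □

*Proof of Corollary 7.1.* The backbone reads $U$ from its input and uses $Z=(10NU)^{2\kappa}$. It returns zero if the output of Solve does not define a square system with positive diagonal scalings. Every step treats all rows alike and all columns alike, because step 2 raises the whole set $W$ at once. The backbone is therefore permutation equivariant, and Theorem E.10 of Anonymous (2027) gives both symmetries.

By Proposition 4.2, $\kappa(\mathcal C(X))=\kappa(X)$, so Theorem 4.3 applies to $\mathcal C(X)$. Its optimal solution is unique. The mask fixes this solution, so it acts as the identity on its support. Restoring the original units preserves entrywise relative errors. □
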